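\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sL}{\mathsf{L}}

\begin{document}
\title[Fisher information regularization in almost linear time]{Optimal transport with general ground cost and Fisher information regularization in almost linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Li, Yin and Osher proposed to regularize dynamical optimal transport with a general Lagrangian by the Fisher information. Unless the Lagrangian is quadratic, this is not a matrix scaling problem. For every uniformly convex Lagrangian with Lipschitz gradient, we give a convergent discretization and a randomized algorithm that solves it to accuracy $\epsilon$ in $M^{1+o(1)}\log^{O(1)}(1/\epsilon)$ operations, where $M$ is the number of unknowns. The bound is uniform in the two histograms and in the regularization parameter, down to the mesh size. It also holds for stochastic optimal transport and for mean field planning with logarithmic coupling, and it extends to arbitrary space-time graphs.
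\end{abstract}
\maketitle

\section{Introduction}
The dynamical formulation of optimal transport \cite{BB} replaces a linear program with $N^2$ unknowns, $N$ being the number of grid points, by a convex problem on a sparse space-time grid. Li, Yin and Osher \cite{LYO} added the Fisher information to this problem, proved that their discretization is smooth and strictly convex, and solved it by Newton's method. They ended by proposing the same regularization for a general Lagrangian $L$. They also raised three issues: the continuous limit of the discretization, the limit of small regularization for general $L$, and the cost of the subproblems. The last one decides whether the approach pays off. Can the regularized problem be solved to high accuracy at a cost essentially proportional to its number of unknowns, even when the regularization is small?

For quadratic $L$ the problem is a Schr\"odinger bridge \cite{CGP,Leo}, and reduces to scaling an $N\times N$ kernel. Sinkhorn's iteration can apply this kernel without forming it \cite{Cut,Sol}, but its rate depends on a spectral gap of the optimal coupling, which may be arbitrarily small; see \cite{Bal} for a recent account on graphs. The box-constrained Newton method \cite{CMTV} has a cost proportional to the range of the logarithms of the scalings. The algorithm of \cite{CKL} is almost linear in the number of nonzero entries of the kernel, which is generally $N^2$. It does not apply directly to the dynamical problem, whose objective is not a sum of functions of single edge flows. For nonquadratic $L$ the Hopf--Cole transformation fails, and there is no kernel to scale. Splitting, multilevel and interior point methods for dynamical transport \cite{PPO,HH,FTNB} are useful in practice, but we know of no almost linear bound for them.

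In this paper we answer the question affirmatively, for a Markov chain discretization and every uniformly convex $L$ with Lipschitz gradient. We also prove that this discretization converges to the regularized problem, and to optimal transport when the regularization vanishes more slowly than the mesh. The algorithm rests on three facts. (1) With the Fisher information added, the curvature of the objective is comparable to that of an entropy on paths, with constants independent of the regularization and the mesh. (2) For every Markov chain, minus the logarithm of the law of the endpoints is a shortest path distance in a sparse random network, up to logarithmic factors. (3) This distance defines a trust region large enough for fast global convergence, on which the dual objective has an accurate sparse model. Each iteration is then a linear minimum cost flow problem, and polylogarithmically many iterations suffice.

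Several ingredients come from earlier work. The forward and backward velocities are Nelson's \cite{Nel}, and Markov chain approximations are classical \cite{KD}. Our outer iteration is the Bregman gradient method under relative smoothness \cite{BBT,LFN}. Path entropies are used for mean field games in \cite{BCDN}, and bridges serve as an inner solver for congestion in \cite{Bal}. The notion of sparse approximation, its stability under products and its construction by expanders and cycles are from \cite{APPSV}, which builds on \cite{Chu}. We prove the variant we need, since it must be nearly unbiased. Random maps realizing a Markov chain are familiar from \cite{PW}. Facts (1)--(3) and the resulting complexity bound are, to our knowledge, new.

Section 2 reviews the continuous problem and the results we use. Section 3 contains the discretization, the theorems and the algorithm. The continuous limit is proved in section 4, and section 5 gives examples on graphs.

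\section{Review}
We work on the unit torus $\mathbb T^d$. Given probability densities $\rho^0,\rho^1$, the model proposed in \cite[Section 5]{LYO} is
\begin{equation}\label{LYO}
\inf_{\rho,m}\ \int_0^1\!\!\int_{\mathbb T^d}\Big\{L\Big(\frac m\rho\Big)+\beta^2|\nabla\log\rho|^2\Big\}\rho\,dx\,dt\ ,
\end{equation}
subject to
\begin{equation}\label{CE}
\partial_t\rho+\nabla\cdot m=0\ ,\quad \rho(0)=\rho^0\ ,\quad\rho(1)=\rho^1\ .
\end{equation}
For $\beta=0$ this is optimal transport with the ground cost generated by $L$.

Introduce the forward and backward velocities $b^\pm=m/\rho\pm\beta\nabla\log\rho$. We consider, under \eqref{CE}, the more general action
\begin{equation}\label{cont}
\cA_\beta(\rho,m)=\int_0^1\!\!\int_{\mathbb T^d}\Big\{\frac{|b^+|^2+|b^-|^2}2+U(b^+,b^-)+\sigma\log\rho\Big\}\rho\,dx\,dt\ .
\end{equation}
Here $\sigma\ge0$, and $U:\R^{2d}\to\R$ is convex with $K$-Lipschitz gradient. For measures $(\rho,m)$, the velocities are the densities of $m\pm\beta\nabla\rho$ with respect to $\rho$, and $\cA_\beta=+\infty$ if these do not exist. The action covers three problems.
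\begin{itemize}
\item[(i)] If $L$ is uniformly convex with Lipschitz gradient, then after rescaling the action and $\beta$ we have $L(v)=|v|^2+U_0(v)$ with $U_0$ convex. The choice $U=U_0((b^++b^-)/2)$, $\sigma=0$ gives \eqref{LYO}.
\item[(ii)] The integral of $(|b^+|^2-|b^-|^2)\rho$ depends only on $\rho^0,\rho^1$. So $U=U_0(b^+)$, $\sigma=0$ gives, up to a constant, stochastic optimal transport \cite{MT}: minimize $\iint L(b^+)\rho$ subject to $\partial_t\rho+\nabla\cdot(\rho b^+)=\beta\Delta\rho$.
\item[(iii)] Taking $\sigma>0$ in (ii) gives mean field planning with logarithmic coupling and viscosity $\beta$.
\end{itemize}

We use the following results. Below, $\|\cdot\|$ applied to a matrix is the operator norm.
\begin{itemize}
\item[(R1)] A minimum cost flow on $m$ arcs, with integer costs, capacities and demands bounded by $B$, can be computed deterministically in time $m^{1+o(1)}\log^2B$ \cite{vdB}. Optimal dual potentials are shortest path distances in the residual network, and one more such computation finds them.
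\item[(R2)] The vertices of a graph with $m$ edges can be partitioned deterministically, in time $m^{1+o(1)}$, so that at most $m/4$ edges join different parts and each part induces a subgraph of conductance at least $\varphi=m^{-o(1)}$ \cite{CGL}. By Cheeger's inequality, the normalized adjacency matrix of such a subgraph has second largest eigenvalue at most $1-\varphi^2/2$.
\item[(R3)] Consider matrices with $n$ rows and columns in total. If $\varepsilon_i$ are independent uniform signs, and $\sum Z_iZ_i^{\mathsf T}$ and $\sum Z_i^{\mathsf T}Z_i$ have norm at most $v$, then $\Pr(\|\sum\varepsilon_iZ_i\|\ge t)\le ne^{-t^2/(2v)}$. If $Z_1,\dots,Z_k$ are independent, centered and of norm at most $1$, then $\Pr(\|\sum Z_i\|\ge kt)\le ne^{-kt^2/3}$ for $t\le1$ \cite{Tro}.
\end{itemize}

\section{Algorithm}
We count real arithmetic operations, comparisons, uniform random draws, and evaluations of $\exp$, $\log$, $U$ and $\nabla U$. Numbers are only ever rounded to logarithmically many binary digits.

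\subsection{Problem formulation}
Divide $\mathbb T^d$ into $N=h^{-d}$ cubes of side $h\le1/3$, identified with their centers. For $\beta\ge h$, set
\[
T=\lceil4d\beta/h^2\rceil\ ,\quad \tau=1/T\ ,\quad a=\beta\tau/h^2\in\Big[\frac1{8d},\frac1{4d}\Big]\ .
\]
When $\beta$ is of order $h$, so is $\tau$. Let $q$ be the law giving mass $a$ to each increment $\pm he_k$ and mass $1-2da$ to $0$.

The unknown $f_t(x,y)\ge0$, $0\le t<T$, is the mass moving in step $t$ from $x$ to $y$, where $y$ is $x$ or a neighbor of $x$. There are $M=(2d+1)NT$ unknowns. Given probability vectors $\mu,\nu$, the constraints are
\begin{equation}\label{constraints}
\sum_yf_t(x,y)=\rho_t(x)\ ,\quad\sum_xf_t(x,y)=\rho_{t+1}(y)\ ,\quad\rho_0=\mu\ ,\quad\rho_T=\nu\ .
\end{equation}
They are feasible because $T\ge d/h$. Let $(X_t)$ be the Markov chain whose consecutive pairs have laws $f_t$. For $v=(t,x)$ put $\rho_v=\rho_t(x)$. Let $p_v^+$ and $p_v^-$ be the laws of $X_{t+1}-X_t$ and $X_t-X_{t-1}$ given $X_t=x$, and let $\tau b_v^\pm$ be their means. With
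\[
\cK^\pm=\sum_v\rho_v\KL(p_v^\pm|q)\ ,\qquad H_t=\sum_x\rho_t(x)\log\frac{\rho_t(x)}{h^d}\ ,
\]
the \textbf{discretized problem} is to minimize, under \eqref{constraints},
\begin{equation}\label{disc}
\cA^h(f)=2\beta(\cK^++\cK^-)+\tau\sum_{v:\,0<t<T}\rho_vU(b_v^+,b_v^-)+\sigma\tau\sum_{t=0}^TH_t\ .
\end{equation}
To see the Fisher information, let $\bar f_t(x,y)=q(y-x)\sqrt{\rho_t(x)\rho_{t+1}(y)}$. The first term of \eqref{disc} equals
\[
4\beta\sum_{t,x,y}\Big(f\log\frac f{\bar f}-f+\bar f\Big)+2\beta\sum_{t,x,y}q(y-x)\Big(\sqrt{\rho_{t+1}(y)}-\sqrt{\rho_t(x)}\Big)^2\ .
\]
This is a kinetic energy plus a discretization of $4\beta^2\iint|\nabla\sqrt\rho|^2$. The weight on an edge is a geometric mean, where \cite{LYO} uses an arithmetic mean.

We shall solve \eqref{disc} as a case of a problem on graphs. A \emph{space-time graph} has layers of vertices $V_0,\dots,V_T$ and a set $E$ of $M\ge2$ distinct edges, each going from one layer to the next. Every vertex lies on a path from $V_0$ to $V_T$. Fix times $0=t_0<\dots<t_r=T$. The vertices at these times are \emph{terminals}, and the part of the graph between two consecutive such times is a \emph{block}. For $\sigma=0$ one block suffices.

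A \emph{block flow} is a vector $f\in\R_+^E$ whose restriction to each block is a flow of value one from its first layer to its last. Write $\rho_v$ for the flow through $v$ in that block. Let $\cF$ be the set of block flows that are also conserved at the intermediate terminals and have marginals $\mu$ on $V_0$ and $\nu$ on $V_T$. We assume $\cF\ne\emptyset$.

For a path $\omega$ crossing one block, let $Q_f(\omega)$ be the product of $f_e$ over its edges divided by the product of $\rho_v$ over its inner vertices, with $0/0=0$. On each block, $Q_f$ is the law of the Markov chain with edge marginals $f$. Define
\[
\cS(f)=\sum_\omega Q_f\log Q_f\ ,\qquad\KL(f|g)=\sum_\omega Q_f\log\frac{Q_f}{Q_g}\ .
\]
For a positive block flow $g$ and an edge $e$ leaving $v$, put $l_e(g)=\log g_e$ if $v$ is a terminal and $l_e(g)=\log(g_e/\rho_v)$ otherwise. Then
\begin{equation}\label{lin}
\KL(f|g)=\cS(f)-\langle l(g),f\rangle=\cS(f)-\cS(g)-\langle l(g),f-g\rangle\ .
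\end{equation}
The general problem is
\begin{equation}\label{graph}
\min_{f\in\cF}\ J(f)\ ,\qquad J=\cS+G\ ,
\end{equation}
under the following assumption, in which $\kappa\ge0$ and $C\ge2$.
\begin{itemize}
\item[(A)] $G$ is continuous on block flows. For each positive block flow $g$, one can compute in $O(M)$ operations the value $G(g)$ and a vector $G'(g)$ with $\|G'(g)\|_\infty\le C(1+\max_e|\log g_e|)$, such that for all block flows $f$,
\[
0\le G(f)-G(g)-\langle G'(g),f-g\rangle\le\kappa\,\KL(f|g)\ .
\]
\end{itemize}

\subsection{Properties of the discretized problem}
Throughout, $0<\epsilon<1/2$.

\begin{theorem}\label{T1}
Fix $d$, $U$ and $\sigma$. For all $h\le\beta$ and all $\mu,\nu$, problem \eqref{disc} has a unique minimizer $f^*$. A randomized algorithm using
\[
M^{1+o(1)}\log^{O(1)}(1/\epsilon)
\]
operations returns, with probability at least $1-\epsilon$, the minimal value to within $\epsilon$ and a vector $g$ with $\|g-f^*\|_1\le\epsilon$. The implied constants do not depend on $h,\beta,\mu,\nu$.
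\end{theorem}

\begin{theorem}\label{T2}
Under {\rm(A)}, problem \eqref{graph} has a unique minimizer $f^*$. A randomized algorithm using
\[
(1+\kappa)\,M^{1+o(1)}\log^{O(1)}\big(C(1+\kappa)/\epsilon\big)
\]
operations returns, with probability at least $1-\epsilon$, a block flow $g$ for which $\KL(f^*|g)$, $\|g-f^*\|_1$ and $|J(g)-J(f^*)|$ are at most $\epsilon$.
\end{theorem}

\begin{theorem}\label{T3}
Let $\mu,\nu$ be the cell masses of smooth positive densities $\rho^0,\rho^1$. Suppose that $h\to0$, $\beta\to\beta_0\in[0,\infty)$ and $h/\beta\to0$. Then $\min\cA^h\to\min\cA_{\beta_0}$. The densities and fluxes of the discrete minimizers converge weakly, along subsequences, to minimizers of $\cA_{\beta_0}$.
\end{theorem}

Theorem \ref{T3} is proved in section 4. For the other two, fix a sufficiently large absolute constant $c_0$, and put
\[
\zeta=\Big(\frac{\epsilon}{MC(1+\kappa)}\Big)^{c_0}\ ,\qquad\sL=\log\frac1\zeta\ ,\qquad\Lambda=\Big\lceil\log\frac{4M^2}{\zeta^2}\Big\rceil\ .
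\]
We write $\hat O(x)$ for $x\,M^{o(1)}\sL^{O(1)}$. The proof uses four properties.

\medskip\noindent(1) The lattice problem satisfies (A) uniformly.

\begin{lemma}\label{Llattice}
Up to an additive constant, $\cA^h/(2\beta)$ has the form \eqref{graph} on a graph with at most $2M$ edges. Assumption {\rm(A)} holds with $\kappa=3+2\sigma+8dK$ and with $C$ depending only on $d,U,\sigma$.
\end{lemma}

\noindent(2) Problem \eqref{graph} reduces to problems with linear $G$. For edge costs $c\in\R^E$ and a potential $z$ on the terminals, give a path $\omega$ crossing a block from $x$ to $y$ the weight $\exp(z_y-z_x-\sum_{e\in\omega}c_e)$. Call $z$ \emph{normalized} if each block has total weight one. The weights are then $Q_g$ for a positive block flow $g$, which we call a \emph{Gibbs flow} for $c$. One forward and one backward pass compute it in $O(M)$ operations. Viewing $\nu-\mu$ as a vector on the terminals, we have
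\begin{equation}\label{gibbs}
\KL(f|g)=\cS(f)+\langle c,f\rangle-\langle\nu-\mu,z\rangle\quad\text{for }f\in\cF\ .
\end{equation}
Put $\gap(g)=\min_{f\in\cF}\KL(f|g)$.

\begin{lemma}\label{Louter}
Let $g$ be a positive block flow and $\tilde g$ a Gibbs flow for
\begin{equation}\label{cost}
c=\frac{G'(g)-\kappa\,l(g)}{1+\kappa}\ .
\end{equation}
Then every minimizer $f^*$ of \eqref{graph} satisfies
\[
\KL(f^*|\tilde g)\le\frac\kappa{1+\kappa}\KL(f^*|g)+\gap(\tilde g)\ .
\]
\end{lemma}

\noindent(3) Consider a positive flow of value one on a block with $M'$ edges. Let $\pi$ be the joint law of the two endpoints of its chain, and $\ell_{xy}=\log(1/\pi_{xy})\in[0,\infty]$. We cannot afford to form $\pi$, but $\ell$ is close to a distance in a sparse network.

\begin{lemma}\label{Lforest}
There is an integer $\alpha=O(\sL)$, depending only on $M$ and $\zeta$, with the following property. In $O(M'\sL)$ operations one can build a directed network with nonnegative integer lengths, whose sources and sinks are the first and last layers of the block, such that with probability at least $1-\zeta$,
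\[
\ell_{xy}\le\dist(x,y)\le\alpha(1+\ell_{xy})\quad\text{for all sources $x$ and sinks $y$}\ .
\]
\end{lemma}

\noindent(4) The law $\pi$ has a sparse approximation whose significant entries sit at likely pairs. For a nonnegative matrix $B$, set
\begin{gather*}
\cE_B(u,v)=\sum_{x,y}B_{xy}(u_x-v_y)^2\ ,\\
\cV_B^-(u)=\min_v\cE_B(u,v)\ ,\qquad\cV_B^+(v)=\min_u\cE_B(u,v)\ .
\end{gather*}
Adapting \cite{APPSV}, call $\tilde B\ge0$ a \emph{$(\delta,\eta)$-approximation} of $B$ if it has the same row and column sums and
\[
|u^{\mathsf T}(\tilde B-B)v|\le\delta\big(\cV^-_B(u)+\cV^+_B(v)\big)+\eta\quad\text{for }\|u\|_\infty,\|v\|_\infty\le1\ .
\]

\begin{lemma}\label{Lsparse}
Fix $\delta\in(0,1)$. In $\hat O(M')$ operations one can list the nonzero entries of a matrix $\tilde\pi$ such that, with probability at least $1-\zeta$, it is a $(\delta,\zeta)$-approximation of $\pi$, and $\tilde\pi_{xy}>\zeta$ implies $\ell_{xy}\le\Lambda$.
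\end{lemma}

\begin{proof}[Proof of Lemma \ref{Llattice}]
Let $\theta=\sigma\tau/(2\beta)\le\sigma$. Suppose first that $\theta(T+1)\ge1$. Partition $\{0,\dots,T\}$ into intervals $I$ with $1\le\theta|I|\le2+2\sigma$. Subdivide every edge joining two intervals, and make the midpoints terminals. Each term of \eqref{disc} involves only the edges at one lattice vertex, so it is defined on block flows.

Fix a block and two block flows $f,g$ with $g$ positive, and mark the quantities of $g$ by primes. The Bregman divergence of a function is its value at $f$ minus its linearization at $g$. For $\cK^\pm$ and $H_t$ in this block, these divergences are
\[
D^\pm=\sum_v\rho_v\KL(p^\pm_v|p'^\pm_v)\qquad\text{and}\qquad D_t=\KL(\rho_t|\rho_t')\ .
\]
Let $D$ be the contribution of the block to $\KL(f|g)$. Apply the chain rule forward in time, backward in time, and in both directions from $t\in I$. This gives
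\[
D^\pm\le D\ ,\qquad D_t\le D\le D_t+D^++D^-\ .
\]
Hence the divergence of $\cK^++\cK^-+\theta\sum_{t\in I}H_t$ lies between $D$ and $(4+2\sigma)D$. If instead $\theta(T+1)<1$, use one block and add $H_0$, which is constant on $\cF$. Since $D_0+D^+=D$, the divergence then lies between $D$ and $3D$.

Write $b=(b^+,b^-)$. As $\rho_v$ and $\rho_vb_v$ are linear in $f$, the divergence of $\rho_vU(b_v)$ is
\[
\rho_v\big[U(b_v)-U(b'_v)-\nabla U(b'_v)\cdot(b_v-b'_v)\big]\in\Big[0,\frac K2\rho_v|b_v-b'_v|^2\Big]\ .
\]
Pinsker's inequality gives $|b_v^\pm-b_v'^\pm|^2\le2(h/\tau)^2\KL(p_v^\pm|p_v'^\pm)$. So the $U$ term of $\cA^h/(2\beta)$ contributes at most
\[
\frac{Kh^2}{2\beta\tau}(D^++D^-)\le\frac KaD\le8dKD\ .
\]
Sum over blocks and subtract $\cS$, using \eqref{lin}. This gives the inequality in (A).

Finally, drop the constants $\log h^d$. Apart from the $U$ term, the partial derivatives are bounded combinations of $1$, $\log g_e$ and $\log\rho'_v$. Those of the $U$ term are $O(\tau/\beta+h/\beta+h^2/(\beta\tau))=O(1)$, because $|b^\pm|\le h/\tau$.
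\end{proof}

\begin{proof}[Proof of Lemma \ref{Louter}]
Let $J_g(f)=\cS(f)+G(g)+\langle G'(g),f-g\rangle+\kappa\KL(f|g)$. By (A), $J\le J_g\le J+\kappa\KL(\cdot|g)$. By \eqref{lin} and \eqref{gibbs}, $J_g-(1+\kappa)\KL(\cdot|\tilde g)$ is constant on $\cF$. If $f'\in\cF$ attains $\gap(\tilde g)$, then
\[
(1+\kappa)\big[\KL(f^*|\tilde g)-\gap(\tilde g)\big]=J_g(f^*)-J_g(f')\le J(f^*)-J(f')+\kappa\KL(f^*|g)\ ,
\]
and $J(f^*)\le J(f')$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lforest}]
Let $p_e$ be the transition probabilities, and $\psi_y(v)$ the probability that the chain started at $v$ ends at $y$. Then $\pi_{xy}=\rho_x\psi_y(x)$, and $\psi_y$ is a martingale along the chain. Put
\[
k=\lceil16\log(4M^2/\zeta)\rceil\ ,\qquad\lambda=\lceil\log(4kM^2/\zeta)\rceil\ ,\qquad\alpha=4\lambda\ .
\]
A \emph{random forest} chooses independently, at each vertex outside the last layer, one outgoing edge according to $p$. The orbit of a vertex in the forest is a trajectory of the chain.

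Start from a copy of the block in which $e$ has length $\lceil\log(1/p_e)\rceil$. Join each source $x$ to its copy with length $\lceil\log(1/\rho_x)\rceil$, and the copy of each $y$ to the sink $y$ with length $0$. Add $k$ independent random forests on new vertices, with arcs of length $0$. From each vertex of the block one may enter the corresponding vertex of any forest at length $\lambda$, and return at length $0$. Thus a ride along an orbit has length $\lambda$, however long it is.

\emph{Lower bound.} There are at most $2M^2$ pairs $(v,y)$. By Doob's maximal inequality, with probability at least $1-\zeta/2$ we have $\psi_y\le e^\lambda\psi_y(v)$ on all $k$ orbits of $v$, for all pairs. Also $\psi_y(u')\le\psi_y(u)/p_e$ for $e=(u,u')$. So each edge and each ride increases $\log\psi_y$ by at most its length. Since $\psi_y(y)=1$, we get $\dist(x,y)\ge\ell_{xy}$.

\emph{Upper bound.} Fix $(v,y)$, write $\psi=\psi_y$, and suppose $0<\psi(v)<1$. Let $\vartheta=\min(2\psi(v),1)$. We claim that, with probability at least $1/16$, an orbit of $v$ contains the tail of an edge $e=(u,u')$ with
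\begin{equation}\label{hop}
\psi(u')\ge\vartheta\ ,\qquad p_e\psi(u')\ge\frac{\psi(v)}{2M}\ .
\end{equation}
Let $(X_t)$ be the orbit, stopped at the first time $t^*$ at which $\psi\ge\vartheta$ or the last layer is reached. Define
\[
\chi(u)=\sum_{e=(u,u'):\ \psi(u')\ge\vartheta}p_e\psi(u')\ ,\qquad A=\sum_{t<t^*}\chi(X_t)\ .
\]
At time $t^*$, either $\psi\ge\vartheta$ or $\psi=0$. Optional stopping therefore gives, on $\{t<t^*\}$,
\[
\E\Big[\sum_{t\le s<t^*}\chi(X_s)\ \Big|\ (X_s)_{s\le t}\Big]=\psi(X_t)\le2\psi(v)\ .
\]
Hence $\E A=\psi(v)$ and
\[
\E A^2\le2\,\E\sum_{t<t^*}\chi(X_t)\sum_{t\le s<t^*}\chi(X_s)\le4\psi(v)^2\ .
\]
By the Paley--Zygmund inequality, $A\ge\psi(v)/2$ with probability at least $1/16$. Since $A$ is a sum over at most $M$ edges, the claim follows.

So, with probability at least $1-\zeta/2$, every such pair $(v,y)$ has a forest providing \eqref{hop}. Riding from $v$ to $u$ and then taking $e$ has length at most
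\[
\lambda+1+\log(2M)+\log\frac{\psi(u')}{\psi(v)}\le2\lambda+\log\frac{\psi(u')}{\psi(v)}\ .
\]
Starting from $x$ with $\ell_{xy}<\infty$, at most $1+\ell_{xy}/\log2$ such moves lead to a vertex with $\psi=1$. Any orbit of that vertex ends at $y$. The logarithms telescope, and the total length is at most $1+\ell_{xy}+2\lambda(1+\ell_{xy}/\log2)+\lambda\le\alpha(1+\ell_{xy})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lsparse}]
\emph{Step 1: rules for approximations.} If $\sum B_i\le B$, then $\sum\cV^\pm_{B_i}\le\cV^\pm_B$. So pieces of a matrix can be approximated separately. If $\tilde B$ is a $(\delta,\eta)$-approximation of $B$, then $|\cE_{\tilde B}-\cE_B|\le4\delta\cE_B+2\eta$ on the unit cube. The minimizers defining $\cV^\pm$ are conditional expectations and stay in that cube. Hence
\begin{equation}\label{compare}
|\cV^\pm_{\tilde B}-\cV^\pm_B|\le4\delta\cV^\pm_B+2\eta\ .
\end{equation}
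By induction, $n$ successive $(\delta,\eta)$-approximations give a $(2n\delta,2n\eta)$-approximation when $n\delta\le1/8$.

For couplings with a common middle marginal $\rho$, write $B\circ B'=B\,\mathrm{diag}(\rho)^{-1}B'$. Let $\tilde B_i$ be $(\delta,\eta)$-approximations of $B_i$ with $\delta\le1/16$. We claim that $\tilde B=\tilde B_1\circ\dots\circ\tilde B_n$ is a $(3\delta,3n\eta)$-approximation of $B=B_1\circ\dots\circ B_n$.

Let $u_0=u$, and let $u_i$ be the conditional expectation of $u_{i-1}$ under $\tilde B_i$. Let $v_n=v$, and let $v_{i-1}$ be the conditional expectation of $v_i$ under $B_i$. Then
\[
u^{\mathsf T}(\tilde B-B)v=\sum_iu_{i-1}^{\mathsf T}(\tilde B_i-B_i)v_i\ .
\]
Each $\cV^\pm$ is the loss of squared $L^2$ norm under a conditional expectation. So $\sum\cV^-_{\tilde B_i}(u_{i-1})=\cV^-_{\tilde B}(u)$ and $\sum\cV^+_{B_i}(v_i)=\cV^+_B(v)$. With \eqref{compare},
\begin{equation}\label{prod}
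|u^{\mathsf T}(\tilde B-B)v|\le2\delta\cV^-_{\tilde B}(u)+\delta\cV^+_B(v)+2n\eta\ .
\end{equation}
Apply this to the $v$ minimizing $\cE_B(u,\cdot)$, for which $\cV_B^+(v)\le\cV_B^-(u)$. We obtain
\[
\cV^-_{\tilde B}(u)\le\cE_{\tilde B}(u,v)\le(1+2\delta)\cV_B^-(u)+4\delta\cV^-_{\tilde B}(u)+4n\eta\ .
\]
Thus $\cV^-_{\tilde B}\le\frac32\cV^-_B+6n\eta$, and \eqref{prod} proves the claim.

\smallskip
In the next two steps, $\delta_1=\delta/(c\sL)$ with $c$ a large constant, and $\eta=\zeta^3$. Each step produces a $(\delta_1,\eta)$-approximation whose expectation is within $\eta$ of the input in the entrywise $\ell^1$ norm. Each begins by truncating numbers to $j_0=O(\sL)$ binary digits. The part cut off has mass at most $\zeta^4$. We replace it by a matrix with the same marginals given by the northwest corner rule, which has no more nonzero entries than rows plus columns. All the other changes have mean zero.

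\smallskip\emph{Step 2: composing two sparse couplings.} The matrix $B\circ B'$ is a sum, over middle vertices $o$, of matrices $\rho_o\,\xi_o\xi_o'^{\mathsf T}$ with probability vectors $\xi_o,\xi_o'$. Truncate these vectors and expand them in binary. Split each resulting set into $O(\log M)$ sets whose sizes are powers of two. For each pair of sets, cut the larger into parts of the size of the smaller. This writes the truncated matrix as a weighted sum of square all-ones matrices. The sum of their side lengths is $\sL^{O(1)}$ times the number of nonzero entries of $B$ and $B'$.

Replace an all-ones matrix of side $n$ by $n$ times the average of $O(\sL/\delta_1^2)$ independent uniform permutation matrices. The error has zero row and column sums. By (R3), its norm is at most $n\delta_1$, except with probability $\zeta^2$. For the all-ones matrix, $\cV^\pm(u)=n|u-\bar u|^2$, where $\bar u$ is the mean of $u$. So the replacement is a $(\delta_1,0)$-approximation.

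\smallskip\emph{Step 3: thinning a coupling with $n$ rows and columns to $\hat O(n)$ entries.} Truncate the entries, and process $j=j_0,j_0-1,\dots,1$. At stage $j$ the working matrix has entries in $2^{-j}\mathbb N$. Let $\Gamma$ be the bipartite graph of its odd multiples of $2^{-j}$. Let $D$ be a parameter. While $\Gamma$ has $m>8nD$ edges, perform the following round.

Apply (R2) to $\Gamma$. In each induced subgraph $\Gamma'$, keep the edges whose two ends have degree at least $D$ in $\Gamma'$. By depth first search, split them into edge-disjoint simple cycles and a forest. All but $m/4+nD+n\le m/2$ edges of $\Gamma$ lie on these cycles. Around each cycle add $2^{-j}$ and $-2^{-j}$ alternately, with an independent random overall sign. This preserves marginals and nonnegativity, and at least halves $m$.

When $m\le8nD$, move $2^{-j}\Gamma$ from the working matrix to the output, and go to the next stage. At the end the working matrix has at most one nonzero entry, which we also output. There are $O(\sL^2)$ rounds and $O(nD\sL)$ output entries.

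To estimate a round, let $Z_i$ be the alternating sign matrix of the $i$-th cycle in $\Gamma'$, with each row and column divided by the square root of its degree in $\Gamma'$. Before this division the matrix has norm at most $2$. A vertex $x$ lies on at most $\deg(x)/2$ cycles. So $\sum Z_iZ_i^{\mathsf T}$ and $\sum Z_i^{\mathsf T}Z_i$ have norm at most $2/D$. Put $\delta_2=\delta_1/(c\sL^2)$. By (R3), a choice $D=\hat O(1)$ gives $\|\sum\varepsilon_iZ_i\|\le\delta_2\varphi^2$, except with probability $\zeta^2$. By Cheeger's inequality,
\[
\cV^\pm_{\Gamma'}(u)\ge\frac{\varphi^2}2\sum_x\deg(x)(u_x-\bar u)^2\ ,
\]
where $\bar u$ is now the mean weighted by degree. The change has zero row and column sums, so a round is a $(\delta_2,0)$-approximation of the sum of the working and output matrices. Step 1 combines the rounds.

\smallskip\emph{Step 4: conclusion.} Start from the list of one-step couplings of the chain, whose composition is $\pi$. Compose neighbors in pairs by Step 2, thin the results by Step 3, and repeat until one coupling $\tilde\pi$ remains. Use independent randomness for different couplings. There are $O(\log M)$ passes. In each pass a layer is an end of at most two couplings, so the cost is $\hat O(M')$.

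Each simultaneous application of Step 2 or Step 3 changes the composition of the list by a $(3\delta_1,3T\eta)$-approximation. We use (R3) fewer than $1/(2\zeta)$ times. So $\tilde\pi$ is a $(\delta,\zeta)$-approximation of $\pi$ with probability at least $1-\zeta/2$.

The marginals never change. Composition is therefore multilinear, and $1$-Lipschitz in each factor for the $\ell^1$ norm. It follows that $\|\E\tilde\pi-\pi\|_1=O(T\eta\log M)\le\zeta^2/4$. The pairs with $\ell_{xy}>\Lambda$ have $\pi$-mass at most $\zeta^2/4$. By Markov's inequality, their $\tilde\pi$-mass is at most $\zeta$ with probability at least $1-\zeta/2$.
\end{proof}

\subsection{Algorithm}
By Lemma \ref{Louter}, it remains to find a Gibbs flow with small gap for given costs $c$. The costs that occur will satisfy $\|c\|_\infty=O(CT\sL)$. For terminals $x,y$ at the two ends of a block, let $W_{xy}$ be the sum of $\exp(-\sum_{e\in\omega}c_e)$ over paths from $x$ to $y$. There are at most $M^2$ such pairs, and the nonzero entries satisfy
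\[
|\log W_{xy}|\le C_0:=T(\|c\|_\infty+\log M)\ .
\]
The dual objective is
\[
\Phi(z)=\sum_{x,y}W_{xy}e^{z_y-z_x}-\langle\nu-\mu,z\rangle\ .
\]
A Markov law minimizes $\sum Q\log Q$ among path laws with given edge marginals. Convex duality therefore gives $\inf\Phi=r-\min_\cF(\cS+\langle c,\cdot\rangle)$, where $r$ is the number of blocks. By \eqref{gibbs}, the Gibbs flow of a normalized $z$ has gap
\[
\gap(z)=\Phi(z)-\inf\Phi\ .
\]
Adding a constant to $z$ at all times from $t_j$ on rescales the $j$-th block only. The constants that normalize $z$ minimize $\Phi$ over such shifts. The infimum of $\Phi$ need not be attained, but the potentials can be kept bounded.

\begin{lemma}\label{Lbound}
Let $R=2M\lceil C_0+\log(M^2/\zeta)\rceil+1$. From any $z$ one can compute, in $O(M\log M)$ operations, a normalized $z'$ with $\|z'\|_\infty\le R$ and $\Phi(z')\le\Phi(z)+\zeta$.
\end{lemma}

\begin{proof}
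Normalize $z$, so that $z_y-z_x\le C_0$ whenever $W_{xy}>0$. Sort the values of $z$. Shrink to $R_0=C_0+\log(M^2/\zeta)$ every larger difference between consecutive values, and translate the smallest value to $0$. For a pair with $W_{xy}>0$, the difference $z_y-z_x$ either stays the same or increases to at most $-R_0$. So the first term of $\Phi$ increases by at most $\zeta$. For any $f\in\cF$, the number $\langle\nu-\mu,z\rangle$ is the sum of these differences weighted by $Q_f$, so it does not decrease. Normalizing again moves $z$ by at most $\zeta$.
\end{proof}

We now describe one step from a normalized $z$ with $\|z\|_\infty\le R$. Apply Lemmas \ref{Lforest} and \ref{Lsparse} to its Gibbs flow in every block. Here $\pi_{xy}=W_{xy}e^{z_y-z_x}$, and $\delta$ is a small absolute constant fixed below. For a vector $w$ on the terminals, write $s_{xy}=w_y-w_x$. With $\gamma=1/(\alpha(1+\Lambda))$, the trust region is
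\[
\cR=\{w:\ \|w\|_\infty\le R\ ,\ s_{xy}\le\gamma\,\dist(x,y)\ \text{for all pairs}\}\ .
\]
Let $\phi$ be the piecewise linear interpolant of $e^s$ at those points $i2^{-j}$, $|i|\le n_0$, $0\le j\le\lceil\sL\rceil$, which lie in $[-n_0,1]$. Extend it by a constant on the left and linearly on the right. Near $s$ the spacing is at most $\max(2|s|/n_0,2^{-\sL})$. So, for a large constant $n_0=n_0(\delta)$,
\begin{equation}\label{phi}
|\phi(s)-e^s|\le\delta\min(s^2,1)+\zeta\quad\text{for }s\le1\ .
\end{equation}
The subproblem is
\begin{equation}\label{sub}
\min_{w\in\cR}\ \hat\Phi(w)\ ,\qquad\hat\Phi(w)=\sum_{\tilde\pi_{xy}>\zeta}\tilde\pi_{xy}\phi(s_{xy})-\langle\nu-\mu,z+w\rangle\ .
\end{equation}

\begin{lemma}\label{Lstep}
A point $\hat w\in\cR$ solving \eqref{sub} to within $\zeta$ can be found in $\hat O(M)$ operations. If the conclusions of Lemmas \ref{Lforest} and \ref{Lsparse} hold in every block, then
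\[
\Phi(z+\hat w)-\inf\Phi\le\Big(1-\frac\gamma2\Big)\gap(z)+O(M^2\zeta)\ .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the subproblem is dual to a minimum cost flow.} The dual of a flow problem with demands $\nu-\mu$ is to minimize
\[
\sum_{\text{arcs}}\text{capacity}\cdot(w_{\text{head}}-w_{\text{tail}}-\text{cost})_+-\langle\nu-\mu,w\rangle\ ,
\]
where an infinite capacity is a constraint. Write $\phi(s)=\phi_0+\sum_ia_i(s-s_i)_+$, with $O(\sL)$ terms and $a_i\ge0$. Use three kinds of arcs:
\begin{itemize}
\item arcs $x\to y$ of capacity $a_i\tilde\pi_{xy}$ and cost $s_i$, for $\tilde\pi_{xy}>\zeta$;
\item the arcs of Lemma \ref{Lforest}, with infinite capacity and cost $\gamma$ times the length;
\item arcs of infinite capacity and cost $R$, in both directions, between each terminal and a ground node of potential $0$.
\end{itemize}
The constraints imply $w\in\cR$. Conversely, $w\in\cR$ extends feasibly to the inner nodes $v$ of each network by $w_v=\min_x(w_x+\gamma\,\dist(x,v))$. So the dual problem is \eqref{sub}, up to a constant. There are $\hat O(M)$ arcs.

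The costs are rational, with a common denominator of $O(\sL)$ bits. Round the finite capacities and the demands to $O(\sL)$ digits, and let the ground node absorb the imbalance. Since $\|w\|_\infty\le R$, this changes the objective by at most $\zeta/2$. The arcs of infinite capacity have nonnegative cost. So in some optimal flow, each of them carries at most the sum of all absolute demands and finite capacities. Give them a strictly larger capacity. By complementary slackness, every optimal potential still satisfies the constraints. Now apply (R1).

\smallskip\emph{Step 2: accuracy of the model.} Let $\cH(w)=\sum\pi_{xy}(e^{s_{xy}/2}-1)^2$. We claim that, for $\delta$ small enough,
\begin{equation}\label{model}
|\hat\Phi(w)-\Phi(z+w)|\le\tfrac15\cH(w)+O(M^2\zeta)\quad\text{for }w\in\cR\ .
\end{equation}
All implied constants in this step are absolute. Put $S=\sum\pi\min(s^2,1)$, so that $S=O(\cH(w))$. For $\xi\in\R$, the function $e^{i\xi s_{xy}}$ is a combination of four products $u_xv_y$, each factor being $\cos\xi w$ or $\sin\xi w$. Bound $\cV_\pi^\pm$ of such a factor by testing with the same function of $w$ at the other end of the block. Summed over blocks, the result is at most $(4+\xi^2)S$. Lemma \ref{Lsparse} gives
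\[
\Big|\sum(\tilde\pi-\pi)e^{i\xi s}\Big|\le8\delta(4+\xi^2)S+4M\zeta\ .
\]
By Fourier inversion, every Schwartz function $F$ satisfies
\begin{equation}\label{fourier}
\Big|\sum(\tilde\pi-\pi)F(s)\Big|\le C_F(\delta S+M\zeta)\ .
\end{equation}
Taking $F=e^{-s^2}$, and using that $\tilde\pi$ and $\pi$ have equal mass, we get $\sum\tilde\pi\min(s^2,1)=O(S+M\zeta)$.

Next fix a Schwartz function $F$ equal to $e^s$ for $s\le1$. On $\cR$, Lemma \ref{Lforest} gives $s_{xy}\le(1+\ell_{xy})/(1+\Lambda)$. So $s_{xy}\le1$ if $\ell_{xy}\le\Lambda$, while $\pi_{xy}e^{s_{xy}}\le e^{1-\Lambda}$ otherwise. Hence $\sum\pi e^s=\sum\pi F(s)+O(\zeta)$. Every pair with $\tilde\pi_{xy}>\zeta$ has $\ell_{xy}\le\Lambda$, so \eqref{phi} gives
\[
\sum_{\tilde\pi>\zeta}\tilde\pi\,\phi(s)=\sum\tilde\pi F(s)+O(\delta S+M^2\zeta)\ .
\]
With \eqref{fourier}, the left side of \eqref{model} is $O(\delta\cH(w)+M^2\zeta)$. This proves the claim and fixes $\delta$.

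\smallskip\emph{Step 3: descent.} Put $\Psi(w)=\Phi(z+w)-\Phi(z)$, and let $w^\dagger$ attain $\min_\cR\Psi=-P$. Direct computation gives
\[
\Psi(w/2)=\tfrac12\Psi(w)-\tfrac12\cH(w)\ .
\]
The set $\cR$ is convex and contains $0$, so $\cH\le\Psi+2P$ on $\cR$. Apply \eqref{model} at $\hat w$ and at $w^\dagger$:
\[
\Psi(\hat w)-\tfrac15\big(\Psi(\hat w)+2P\big)\le-P+\tfrac15P+O(M^2\zeta)\ .
\]
Thus $\Psi(\hat w)\le-P/2+O(M^2\zeta)$.

By Lemma \ref{Lbound}, there is a normalized $z^\circ$ with $\|z^\circ\|_\infty\le R$ and gap at most $2\zeta$. Let $w^\circ=z^\circ-z$. Normalization implies $\pi_{xy}e^{s^\circ_{xy}}\le1$, that is, $s^\circ_{xy}\le\ell_{xy}\le\dist(x,y)$. As $\gamma\le1/2$, we have $\gamma w^\circ\in\cR$. Convexity now gives $P\ge\gamma(\gap(z)-2\zeta)$, which finishes the proof.
\end{proof}

\begin{samepage}
\begin{tabbing}
aaa\=aaa\=aaa\=\kill
\rule{\linewidth}{0.8pt}\\
\>\textbf{Input}: A space-time graph with blocks, $\mu$, $\nu$, $G$, $\kappa$, $C$, $\epsilon$.\\
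\>\textbf{Output}: A block flow $g$ and the value $J(g)$.\\
\rule{\linewidth}{0.8pt}\\
0.\>Let $g$ have uniform initial and transition laws in each block;\\
1.\>\textbf{repeat} $\lceil(1+\kappa)\sL\rceil$ times\\
2.\>\>Define $c$ by \eqref{cost}, and let $z$ be the normalization of $0$;\\
3.\>\>\textbf{repeat} $\lceil4\sL/\gamma\rceil$ times\\
4.\>\>\>Build \eqref{sub} with fresh randomness and compute $\hat w$;\\
5.\>\>\>Replace $z$ by the result of Lemma \ref{Lbound} applied to $z+\hat w$;\\
6.\>\>Let $\tilde g$ be the Gibbs flow of $(c,z)$;\\
7.\>\>Obtain $g$ by mixing each initial and transition law of $\tilde g$\\
\>\>with the uniform law, with weights $1-\zeta$ and $\zeta$.\\
\rule{\linewidth}{0.8pt}
\end{tabbing}
\end{samepage}

\begin{proof}[Proof of Theorems \ref{T1} and \ref{T2}]
By lines 0 and 7, $g_e\ge(\zeta/M)^{T+1}$ and $|l_e(g)|=O(\sL)$. Hence $G'(g)$ and $c$ have entries of size $O(CT\sL)$, as required. Line 4 is executed $O((1+\kappa)\sL^4)$ times, which gives the operation count. Each execution fails with probability at most $2M\zeta$. So all of them succeed with probability at least $1-\epsilon$, and we assume this.

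In line 2, $\|z\|_\infty\le C_0\le R$ and $\gap(z)\le2C_0\le1/\zeta$. By Lemmas \ref{Lbound} and \ref{Lstep}, the inner loop ends with $\gap(\tilde g)=O(M^2\sL^2\zeta)$.

Let $f^*$ be any minimizer; one exists by compactness. Initially $\KL(f^*|g)\le2T\log M$, and line 7 increases this divergence by at most $4T\zeta$. By Lemma \ref{Louter}, the output satisfies
\[
\KL(f^*|g)=O\big((1+\kappa)M^2\sL^2\zeta\big)\le\sqrt\zeta\ .
\]
Pinsker's inequality gives $\|g-f^*\|_1\le2T\zeta^{1/4}\le\epsilon$. By \eqref{lin} and (A),
\[
|J(g)-J(f^*)|\le(1+\kappa)\sqrt\zeta+\|l(g)+G'(g)\|_\infty\|g-f^*\|_1\le\epsilon\ .
\]
These bounds hold for all minimizers at once and for every $\epsilon$, so $f^*$ is unique. This proves Theorem \ref{T2}. Theorem \ref{T1} follows from Lemma \ref{Llattice}, on replacing $\epsilon$ by $\epsilon/M$ and noting that $2\beta\le M$.
\end{proof}

\begin{remark}
The histograms may vanish, and the optimal potentials may be infinite. The proof uses neither a lower bound on the density nor a spectral gap.
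\end{remark}

\begin{remark}
A box of radius one, as in \cite{CMTV}, needs at least as many steps as the distance to the optimal potential, and this distance typically grows like $1/\beta$. The region $\cR$ contains a fraction $\gamma$ of the way to a nearly optimal potential, however far away it is.
\end{remark}

\section{Continuous limit}
The argument is a standard $\Gamma$-convergence proof; compare \cite{Lav} for the unregularized problem. To a feasible $f$ we associate the following measures on $[0,1]\times\mathbb T^d$:
\[
\rho_h=\tau\sum_{0<t<T}\sum_x\rho_t(x)\delta_{(t\tau,x)}\ ,\qquad m_h^\pm=b^\pm\rho_h\ ,\qquad m_h=\tfrac12(m_h^++m_h^-)\ .
\]
The density and flux in Theorem \ref{T3} are $\rho_h$ and $m_h$.

\begin{proof}[Proof of Theorem \ref{T3}]
\emph{Upper bound.} Let $(\rho,m)$ be a smooth solution of \eqref{CE} with $\rho>0$. Let $\rho_t(x)$ be the mass of cell $x$ at time $t\tau$. Let $j_t(x,y)$ be the net mass crossing from $x$ to its neighbor $y$ during step $t$. Set
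\[
f_t(x,y)=\tfrac a2\big(\rho_t(x)+\rho_t(y)\big)+\tfrac12j_t(x,y)\ ,
\]
and let $f_t(x,x)$ be the rest of $\rho_t(x)$. Then \eqref{constraints} holds. With $b^\pm$ the velocities of $(\rho,m)$, Taylor expansion gives, uniformly and for $\varepsilon=\pm1$,
\[
p^\pm_v(\varepsilon he_k)=a\Big(1+\frac{\varepsilon h}{2\beta}\big(b^\pm_k+o(1)\big)\Big)\ .
\]
Since $h/\beta\to0$, it follows that $f\ge0$ for small $h$, that $b_v^\pm=b^\pm+o(1)$, and that $4\beta\KL(p_v^\pm|q)=\tau(|b^\pm|^2+o(1))$. So $\cA^h(f)\to\cA_{\beta_0}(\rho,m)$.

Such pairs approach the infimum of $\cA_{\beta_0}$. Indeed, extend a pair of finite action by $(\rho^0,0)$ for $t<0$ and by $(\rho^1,0)$ for $t>1$. Mollify it in space and time at scale $\eta$, and rescale $[-\eta,1+\eta]$ to $[0,1]$. By Jensen's inequality and the quadratic growth of $U$, the action increases by $O(\eta)$ at most. The new end densities $\rho_\eta^i$ converge smoothly to $\rho^i$. For fixed $s\in(0,1)$ and small $\eta$, the densities $(\rho^i-(1-s)\rho^i_\eta)/s$ are positive and close to $\rho^i$. Their linear interpolation, with the gradient flux solving the continuity equation, has action bounded independently of $s$. Mix it with weight $s$ into the mollified pair. The result is smooth and positive, and satisfies \eqref{CE}. Use convexity, and let $\eta\to0$ and then $s\to0$.

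\smallskip\emph{Lower bound.} Let $f$ be the discrete minimizer, so that $\cA^h(f)$ is bounded above. Test the variational formula for relative entropy with the increment multiplied by $\xi/(4\beta)$. Uniformly for bounded $\xi\in\R^d$, this gives
\begin{equation}\label{DV}
4\beta\KL(p_v^\pm|q)\ge\tau\big(\xi\cdot b_v^\pm-\tfrac14|\xi|^2-o(1)\big)\ .
\end{equation}
Take $\xi$ of large fixed length in the direction of $b_v^\pm$. Since $U$ has an affine minorant and $H_t\ge0$, the numbers $\be\cK^\pm$ and the masses of $m_h^\pm$ are bounded. Pass to weak limits $\rho,m^\pm$ along a subsequence, and let $m=(m^++m^-)/2$.

Let $\psi$ be smooth, and write $\psi_t=\psi(t\tau,X_t)$ and $Y_t=X_{t+1}-X_t$. The trapezoidal rule gives
\[
\psi_{t+1}-\psi_t=\tau(\partial_t\psi)_t+\tfrac12\big((\nabla\psi)_t+(\nabla\psi)_{t+1}\big)\cdot Y_t+O(\tau h+h^3)\ .
\]
Summing and taking expectations, we see that $(\rho,m)$ solves \eqref{CE} weakly. Summation by parts gives
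\[
\int\psi\,d(m_h^+-m_h^-)=-\sum_t\E\big[Y_tY_t^{\mathsf T}(\nabla\psi)_t\big]+O(h)\ .
\]
Under $q$, the mean of $Y_tY_t^{\mathsf T}$ is $2\beta\tau$ times the identity. By the Pinsker and Cauchy--Schwarz inequalities, replacing $p_v^+$ by $q$ costs $O(h^2\sqrt{T\cK^+})=O(h)$. Hence $m^\pm=m\pm\beta_0\nabla\rho$.

Now use \eqref{DV} with a continuous field $\xi$, pass to the limit, and take the supremum over $\xi$. We find that $m^\pm=b^\pm\rho$ with
\[
\tfrac12\int|b^\pm|^2d\rho\le\liminf2\beta\cK^\pm\ .
\]
For the $U$ term, use $U(b_v)\ge U(\tilde b)+\nabla U(\tilde b)\cdot(b_v-\tilde b)$ with a continuous field $\tilde b$, pass to the limit, and let $\tilde b\to(b^+,b^-)$ in $L^2(\rho)$. For the last term, spread $\rho_h$ uniformly over the space-time cells and use the weak lower semicontinuity of entropy. Thus $\cA_{\beta_0}(\rho,m)\le\liminf\min\cA^h$. Together with the upper bound, this proves the theorem.
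\end{proof}

\section{Examples}
The first example is an application of Theorem \ref{T2}. The other two show what stands in the way of improving it. All three have one block.

\smallskip\emph{Example 1: bridges on networks.} Let $A_1,\dots,A_T$ be nonnegative matrices with $M$ nonzero entries in total. Take these entries as edges, discard those lying on no full path, and let $G(f)=-\sum_ef_e\log A_e$. Then $\kappa=0$, and \eqref{graph} is the Schr\"odinger bridge for the weights $A_t$. Lines 2--6 scale the product $A_1\cdots A_T$ to any feasible marginals, with error $\epsilon$, in
\[
M^{1+o(1)}\log^{O(1)}(C/\epsilon)\ ,\qquad C=2+\max_e|\log A_e|\ ,
\]
operations. The product is never formed. For Gibbs weights, the dependence on the inverse temperature is polylogarithmic. The case $T=1$ is the matrix scaling problem treated in \cite{CKL}.

\smallskip\emph{Example 2: the number of time steps.} Suppose that every step uses the same graph, with $m$ edges of integer length including a loop of length zero at each vertex. Let $\mu,\nu$ be point masses, and let $G$ be $3T\log M$ times the expected length. Since $-T\log M\le\cS\le0$, the minimal value determines the length of a shortest path with at most $T$ edges. For that problem, time $(mT)^{1-o(1)}$ is necessary on the word RAM for $T=O(\sqrt m)$, under the all-pairs shortest paths hypothesis \cite{KP}. So one should not expect to remove the factor $T$ from $M=mT$, even for time-independent data.

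\smallskip\emph{Example 3: the curvature ratio.} Let $A$ be a sparse matrix whose columns $A_j$ are probability vectors. Take $T=2$, with one source joined to all columns, and each column joined to the rows in its support. Let $p_j$ be the transition law at column $j$, and set
\[
G=\frac\kappa2\sum_j\rho_j|p_j-A_j|^2\ .
\]
Assumption (A) holds by Pinsker's inequality. If $Ax=\nu$ has a solution $x\ge0$, then $G(f^*)\le\log M$, since $-\log M\le\cS\le0$. Jensen's inequality gives $|A\rho^*-\nu|^2\le2\kappa^{-1}\log M$. So a bound polylogarithmic in $\kappa$ would solve $Ax=\nu$, $x\ge0$, to high accuracy in almost linear time for every such $A$. No such algorithm is known.

\section{Discussion}
With the Fisher information added, the transport action has the curvature of a path entropy, uniformly as the regularization and the mesh go to zero. We used this to reduce the discretized problem to polylogarithmically many linear network flow problems of almost the same size.

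The result is a complexity theorem. It inherits the large constants of (R1) and (R2), and we have not implemented it. It concerns the scheme \eqref{disc}, and we make no claim about Newton's method for the scheme of \cite{LYO}. If only the unregularized quadratic distance is wanted, a direct flow formulation is simpler \cite{JP}.

Three questions remain. (1) Can uniform convexity be dropped on lattices, for instance for $L=|v|^p$? (2) Can hard constraints on the density at all times be handled at the same cost? (3) What is the sharp rate in Theorem \ref{T3}?

\end{document}
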